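# Directional Hints Cannot Replace Function Values in High-Accuracy Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth strongly convex minimization from function values and directional hints, which are approximate gradients within an angle $\theta$ of the true one. In dimension $d$, high accuracy costs about $d$ exact gradients or about $d^2$ function values, up to factors polylogarithmic in $d$ and the condition number $\kappa$. We first show that hints do not interpolate between these costs. For every inverse-polynomial $\theta$ and every polynomial budget of hints, randomized algorithms still need $\Omega(d^2)$ exact values on objectives with $\kappa=\mathrm{poly}(d)$. We then show that, without values, exponentially many hints are needed even when $\log\kappa$ is polynomial in $d$. Thus no analogue of the ellipsoid method tolerates a fixed relative error in the gradient. In fixed dimension and for every sufficiently small fixed $\theta>0$, the complexity is exactly $\Theta(\log^d\kappa)$, compared with $O(\log\kappa)$ at $\theta=0$. Quadratics behave differently: their complexity is $\tilde\Theta(\min\{d/\cos^2\theta,\,d^2\})$.

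## 1 Introduction

Optimization from function values is slower than optimization from gradients by a factor of roughly the dimension. When evaluations come from a simulator or an experiment, this factor dominates the cost. A common remedy is to consult a cheap surrogate whose gradient points in roughly the right direction.

Ryabchenko, Qian and Mou (2026) formalize such advice as *directional hints*. They prove that hints with $\sin^2\theta\le1/d$ let zeroth-order descent match gradient descent up to logarithms. Like other analyses of guided methods, theirs gives a cost polynomial in the inverse accuracy.

For convex objectives, polylogarithmic dependence on accuracy and conditioning is possible. Cutting-plane methods achieve it with $\tilde O(d)$ exact gradients, and derivative-free methods with $\tilde O(d^2)$ values. This leads to the question:

> *Can accurate directional hints remove the extra factor of $d$ from high-accuracy convex optimization?*

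We show that in general they cannot remove any power of it, and we identify a case where they remove all of it. The results are these.

1. **A lock framework for eliminating hints (Section 3).** We embed any smooth Lipschitz convex function in a slightly larger problem whose hints can be simulated almost without consulting that function.
2. **Hints do not reduce the number of values (Section 4.1).** If $\kappa\ge(2d/\sin\theta)^{Ck}$ with $1\le k\le d/3$, every randomized algorithm needs $\Omega(d^2)$ values or $\Omega(d^2(d/k)^k)$ hints.
3. **Hints alone have exponential complexity (Section 4.2).** For large $\kappa$ we prove a lower bound of $(\log\kappa/(300d))^d-1$. For fixed $d$ and small $\theta$, an algorithm with $O(\log^d\kappa)$ hints matches it.
4. **Tight interpolation for quadratics (Section 4.3).** At every angle below $\pi/2$, $\tilde O(d/\cos^2\theta)$ hints suffice. This is optimal up to logarithms until it reaches $d^2$.

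**Related work.** Guided zeroth-order methods were studied earlier by Maheswaranathan et al. (2019) and Cheng et al. (2021). Without hints, $\tilde O(d^2)$ values suffice (Protasov, 1996; Lee et al., 2018). Nearly matching lower bounds for exact values are recent (Kerger, 2026; Zhang et al., 2026), and Dorn et al. (2026) prove exact-value lower bounds for quadratics. None of these lower bounds allows gradient information.

A hint is essentially a gradient with relative error in the sense of Polyak (1987), who showed that gradient descent tolerates any error level below one. Later work asks how much error acceleration tolerates (Kornilov et al., 2023; Vasin, Tyurin and Gasnikov, 2026). Vasin and Gasnikov (2026) give a lower bound for linear-span methods on quadratics. These results concern dimension-free rates, and Theorem 4.5 shows that quadratics cannot yield our lower bounds. Cutting-plane methods tolerate errors that shrink with the target accuracy (Grötschel et al., 1988; Basu et al., 2024). We know of no earlier result showing that a fixed relative error rules out polynomial complexity.

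Our construction borrows several ideas. Maximum-type functions that reveal one coordinate per query go back to Nemirovski and Yudin (1983); see also Braun et al. (2017). Their local smoothing follows Guzmán and Nemirovski (2015). Forcing nested subproblems to be solved repeatedly recalls Klee and Minty (1972) and the multiscale memory lower bound of Blanchard (2024).

## 2 Problem setting

For $\kappa\ge2$, let $\mathcal F(d,\kappa)$ consist of the $1$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ that are $\kappa$-smooth and have a minimizer with $\|x^*\|\le1$. Fix $\theta\in(0,\pi/2)$ and put $\alpha=\sin\theta$.

> **Convex optimization with directional hints**
>
> The algorithm adaptively makes queries of two kinds, anywhere in $\mathbb R^d$.
> 1. A *value query* at $x$ returns the exact real number $f(x)$.
> 2. A *hint query* at $x$ returns a vector $g$ with $\|g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|$.
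>
> It succeeds if its output satisfies $\|\bar x-x^*\|\le1/\kappa$.

A *$(V,H)$-algorithm* makes at most $V$ value queries and $H$ hint queries. It must succeed with probability at least $2/3$ for every objective and every valid source of hints. It may be randomized, and its computation is unrestricted apart from measurability.

**Hint generation model.** The objective is fixed in advance. As in Ryabchenko et al. (2026), the environment may choose each hint randomly and as a function of the past.

Their hints are subspaces $\mathcal S$ with $\angle(\nabla f(x),\mathcal S)\le\theta$. Any subspace containing $g$ qualifies, so our lower bounds hold in their protocol, for every subspace dimension, with $H$ counting iterations. Conversely, the projection of $\nabla f(x)$ onto $\mathcal S$ is a valid $g$. It can be computed to any accuracy from $\dim\mathcal S+1$ values, and exactly from $2\dim\mathcal S$ values when $f$ is quadratic.

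**Additional notation.** Unmarked norms are Euclidean or operator norms, logarithms are natural, and $[m]=\{1,\dots,m\}$. A tilde hides factors polylogarithmic in $d$, $\kappa$ and $1/\cos\theta$.

## 3 A lock framework for eliminating hints

We attach to a function $h$ extra blocks of variables, called *locks*. A lock is open only near a secret location, which changes rapidly with the preceding variables. While it is closed, its gradient is so large that a valid hint can ignore everything before it. Section 3.1 builds this objective, and Section 3.2 shows that the costs of opening successive locks multiply. Proofs appear in Appendix A.

### 3.1 The locked objective

Split $y\in\mathbb R^d$ into blocks $y_0,\dots,y_L$ of dimensions $m_0\ge0$ and $m_1,\dots,m_L\ge1$. Let $h:\mathbb R^{m_0}\to\mathbb R$ be convex, $B$-Lipschitz and $B$-smooth, with $B\ge1$. Assume that
$$z^*:=\arg\min_z\{h(z)+\|z\|^2\}\quad\text{satisfies}\quad\|z^*\|\le1/2.$$
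For a sufficiently large absolute constant $C_1$, fix
$$M\ge C_1d^5B/\alpha,\qquad\tau=M^{-8},\qquad P=M^{10},\qquad s_\ell=P^{-\ell},\qquad\zeta=1/(10d).\tag{1}$$

**Secret locations.** Choose a $C^2$ function $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$, equals one on $[\frac1{2d},1-\frac1{2d}]$, and has $|\psi'|=O(d)$ and $|\psi''|=O(d^2)$. For $n\le d-1$, define a random field on $\mathbb R^n$ by
$$c(w)=\sum_{j=0}^{d-1}\sum_{\nu\in\mathbb Z^n}\xi_{j,\nu}\prod_{i=1}^n\psi(w_i-\nu_i-j/d),\tag{2}$$
where the *coefficients* $\xi_{j,\nu}$ are independent and uniform on $[0,1/M]$. Each product is a *bump* supported on a unit cube.

**Lemma 3.1.** *For every realization and every $w$, the quantities $|c(w)|$, $\|\nabla c(w)\|$ and $\|\nabla^2c(w)\|$ are at most $\zeta$. At every $w$, some bump equals one.*

**The objective.** Let $c_\ell$ have $m_\ell$ coordinates, each a copy of (2), with all copies independent. We use the smoothed $\ell_\infty$ norm
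$$\phi(u)=\max_{\|p\|_1\le1}\{\langle p,u\rangle-\tfrac\tau2\|p\|^2\}.$$
Let the diagonal matrix $K$ multiply block $\ell$ by $P^{2\ell}$. Writing $y=Kx$ throughout, define
$$u_\ell(y)=\frac{y_\ell}{s_\ell}-c_\ell\Big(\frac{y_{<\ell}}{s_\ell}\Big),\qquad G(y)=h(y_0)+\sum_{\ell=1}^Ls_\ell^2\,\phi(u_\ell(y)),\qquad f(x)=\|y\|^2+G(y).$$

**Lemma 3.2 (Regularity).** *If $\kappa\ge M^{50L}$, then $f\in\mathcal F(d,\kappa)$ for every realization. Block $0$ of its minimizer satisfies $\|x_0^*-z^*\|\le4/P$.*

**Lemma 3.3 (Masking).** *Let $\Pi_\ell$ set blocks $0,\dots,\ell-1$ to zero. If $\|u_\ell(y)\|_\infty\ge\tau$, then $\|\nabla f(x)\|\ge P^\ell/(2d)$, and*
$$g^{(\ell)}:=K\big(2y+\Pi_\ell\nabla G(y)\big)$$
*is a valid hint at $x$.*

The weights $s_\ell^2$ make the locks too small to destroy convexity. The rescaling $K$ preserves convexity and makes their gradients dominant.

### 3.2 Simulation scheme and general guarantee

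A simulator will answer queries to $f$ while learning about lock $\ell$ only through *inspections*. Each inspection is labelled "value" or "hint". For an inspection at $y$, write
$$w=y_{<\ell}/s_\ell,\qquad u=u_\ell(y),\qquad I=\{i:|u_i|\ge\|u\|_\infty-3\tau\}.$$
The inspection is *open* if $\|u\|_\infty\le3\tau$, in which case $I=[m_\ell]$. Otherwise it is *closed*. There are two kinds of reply.

- A closed hint inspection with $I=\{i\}$ is *plain*. Its reply is $i$ and the sign of $u_i$.
- Every other inspection is *full*. Let $O$ be the set of coordinates disclosed by earlier full inspections of this lock at points with $\|w'-w\|_\infty\le2$. The coordinates in $J=I\setminus O$ are *fresh*. The reply gives $J$ and *discloses* each $i\in O\cup J$: it gives every coefficient of $c_{\ell,i}$ whose cube comes within $\ell_\infty$ distance one of $w$.

A full reply determines $I$ and $\|u\|_\infty$, because $I\subseteq O\cup J$. A hint inspection of level $0$ simply evaluates $\nabla h(y_0)$.

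> **Algorithm 1: Simulator**
>
> *Value query at $x$.* Make a value inspection of every lock at $y$, evaluate $h(y_0)$, and return $f(x)$.
>
> *Hint query at $x$.* For $\ell=L,L-1,\dots,0$:
> 1. Take the earliest hint inspection of level $\ell$ made at a point $y'$ with $\|y'_{\le\ell}-y_{\le\ell}\|_\infty\le\tau s_\ell/2$. If there is none, make one at $y'=y$.
> 2. If $\ell\ge1$ and this inspection is closed, return $g^{(\ell)}$.
> 3. If $\ell=0$, let $g$ be $\nabla f(x)$ with $\nabla h(y_0)$ replaced by $\nabla h(y'_0)$. Return $g$ if $\|g\|\ge2M^{-7}$. Otherwise halt with output $z=x_0$.
>
> *Output.* If the algorithm finishes with $\bar x$, output $z=\bar x_0$.

**Theorem 3.4 (Hint elimination).** *Run a $(V,H)$-algorithm for $\mathcal F(d,\kappa)$, with $\kappa\ge M^{50L}$, against the simulator. Define*
$$\Gamma_\ell=\frac{m_\ell\log M}{2\log(18m_\ell)},\qquad q_L=H,\qquad q_{\ell-1}=\frac{2V}{m_\ell}+\frac{q_\ell}{\Gamma_\ell}.$$
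*The simulator uses at most $V$ values of $h$. With probability at least $0.99$, it makes at most $q_0$ hint inspections of level $0$. With probability at least $2/3$, it outputs $z$ with $\|z-z^*\|\le1/M$.*

Each lock thus divides the number of useful hints by $\Gamma_\ell$, while multiplying the condition number by only a power of $M$.

## 4 Main results: the value of directional hints at high accuracy

Section 4.1 applies Theorem 3.4 with a hard linear system as $h$. Section 4.2 uses $d$ one-dimensional locks, and Section 4.3 treats quadratics. Throughout, $C$ is a sufficiently large absolute constant. Proofs appear in Appendix B.

### 4.1 Hints and function values

We first need a hard problem to place behind the locks. Let $\Delta_n$ be the set of positive semidefinite $n\times n$ matrices of trace one. A *measurement* of $A$ is the exact value of a linear functional of $A$.

**Lemma 4.1.** *Let $n\ge7$, $R=100n^3$ and $\varepsilon=10^{-4}n^{-4}$. Consider a randomized procedure that receives a unit vector $b$ and makes at most $N$ adaptive measurements of $A$. Suppose that, for every $b$ and every $A\in\Delta_n$ with $A\succeq I/R$, it finds $A^{-1}b$ to within $\varepsilon$ with probability at least $1/2$. Then $N\ge n^2/8$.*

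Related bounds are due to Braverman et al. (2020) for matrix-vector products and Dorn et al. (2026) for function values. We include a short proof, which follows the former in testing the smallest eigenvalue.

**Theorem 4.2.** *Let $d\ge21$, let $1\le k\le d/3$ be an integer, and let $\kappa\ge(2d/\alpha)^{Ck}$. Every $(V,H)$-algorithm for $\mathcal F(d,\kappa)$ satisfies*
$$V+(k/d)^kH\ \ge\ d^2/512.$$

Lee et al. (2018) minimize a convex function over a ball to relative accuracy $\epsilon$ with $O(d^2\log^{O(1)}(d/\epsilon))$ values. Taking $\epsilon=\kappa^{-3}/4$ gives an $(\tilde O(d^2),0)$-algorithm. Hence the minimax number of queries is $\tilde\Theta(d^2)$ whenever $\kappa\ge(2d/\alpha)^C$, and it is attained by ignoring the hints.

Larger $k$ covers the case where hints are much cheaper than values.

**Corollary 4.3.** *If $d\ge21$, $\alpha\ge1/d$ and $d^{3C}\le\kappa\le2^{\sqrt d}$, every $(V,H)$-algorithm has $V\ge d^2/1024$ or $H\ge\kappa^{1/(12C)}/1024$.*

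For $\alpha\le1/2$, gradient descent uses $O(\kappa\log\kappa)$ hints and no values (Polyak, 1987). Both alternatives are therefore attained, up to logarithms and the constant in the exponent.

### 4.2 Hints alone

With $V=0$, the problem is convex minimization from gradients with relative error $\alpha$.

**Theorem 4.4.** *Let $d\ge1$.*

1. *If $\kappa\ge(2d/\alpha)^{Cd}$, every $(0,H)$-algorithm for $\mathcal F(d,\kappa)$ satisfies*
$$H+1\ge\Big(\frac{\log\kappa}{300\,d}\Big)^d\ge2^d.$$
2. *There are $\alpha_d>0$ and $C_d$, depending only on $d$, such that for $\alpha\le\alpha_d$ a deterministic algorithm succeeds with $C_d\log^d\kappa$ hints and no values.*

With exact gradients, the center-of-gravity method needs $O(d\log\kappa)$ queries. Part 1 rules out every bound polynomial in $d$ and $\log\kappa$, even for a relative error as small as $2^{-d}$. Together, the two parts give the exact order $\Theta(\log^d\kappa)$ for fixed $d$ and fixed $\alpha\in(0,\alpha_d]$.

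### 4.3 Quadratic objectives

For a quadratic, $\nabla f(x)=W\binom x1$ for a fixed matrix $W$, so hints at different points can be pooled. Algorithm 2 combines a rank-one update in the style of Broyden (1965) with the weighting of the second-order perceptron (Cesa-Bianchi et al., 2005).

> **Algorithm 2: Quadratic minimization from hints**
>
> Set $\chi=\cos^2\theta$, $\epsilon=\chi/(8\kappa)$, $\widehat W=0\in\mathbb R^{d\times(d+1)}$ and $\Sigma=I_{d+1}/\kappa^2$. Repeat:
> 1. Choose $x$ with $\|\widehat W\binom x1\|\le\frac\epsilon{14}\|\binom x1\|$, and obtain a hint $g$ at $x$.
> 2. If $\|g\|\le\epsilon\|\binom x1\|$, output $x$.
> 3. Put $v=\binom x1/\|g\|$ and $\hat g=g/\|g\|$. Update $\Sigma\leftarrow\Sigma+\chi vv^\top$, then $\widehat W\leftarrow\widehat W+\hat gv^\top\Sigma^{-1}$.

Step 1 is always possible: perturb a null vector of $\widehat W$ so that its last coordinate is nonzero.

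**Theorem 4.5.** *On quadratics in $\mathcal F(d,\kappa)$, Algorithm 2 succeeds with $O(\frac d\chi\log\frac\kappa\chi)$ hints and no values. Conversely, if $d\ge7$ and $\kappa\ge10^6d^7$, every $(V,H)$-algorithm for these quadratics satisfies*
$$V+\lceil2d\chi+55\log d\rceil\,H\ge d^2/8.$$

Since $O(d^2)$ values determine a quadratic, the total query complexity in this range is $\tilde\Theta(\min\{d/\cos^2\theta,d^2\})$.

## 5 Discussion and future work

A bound on the angle between a hint and the gradient is enough for descent methods and for quadratics. It is not enough for general convex minimization at high accuracy. The obstruction is that angles are not affine invariant: our hard objectives are diagonal rescalings of functions with condition number at most $M^{10}$.

Several questions remain. The exponent of $\kappa$ in Corollary 4.3 is not optimized, and the threshold $\alpha_d$ in Theorem 4.4 decreases rapidly with $d$. Our hints depend on earlier queries, and it is open whether a vector field fixed in advance is equally hard for randomized algorithms. Finally, the lower bounds concern normwise errors and do not cover coordinatewise relative errors.

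## A Proofs for Section 3: the lock framework

### A.1 Proofs of Lemmas 3.1–3.3

**Proof of Lemma 3.1.** For each shift $j$, the bumps have supports with disjoint interiors. Each bump has value, gradient and Hessian of size $O(d^3)$. All three quantities are therefore $O(d^4/M)$, which is at most $\zeta$ by (1).

For each coordinate $i$, at most one shift puts $w_i-j/d$ at distance less than $1/(2d)$ from an integer. There are $d$ shifts and at most $d-1$ coordinates. Some shift avoids all these cases, and one of its bumps equals one at $w$. ∎

**Proof of Lemma 3.2.** Write $F(y)=\|y\|^2+G(y)$. For $\|p\|_1\le1$, the Hessian of $s_\ell^2\langle p,u_\ell(y)\rangle$ has norm at most $\zeta$. Thus $s_\ell^2\phi(u_\ell(y))+\frac\zeta2\|y\|^2$ is a maximum of convex functions. Since $L\zeta\le1$, $F$ is $1$-strongly convex. So is $f$, because $K\succeq I$.

Put $p_\ell=\nabla\phi(u_\ell(y))$. In the blocks $(y_{<\ell},y_\ell,y_{>\ell})$, the gradient of the $\ell$-th lock term is
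$$s_\ell\big(-Dc_\ell(y_{<\ell}/s_\ell)^\top p_\ell,\ p_\ell,\ 0\big).\tag{3}$$
Its first part has norm at most $\zeta s_\ell$, and the whole vector has norm at most $2s_\ell$.

The map $s_\ell u_\ell$ is $2$-Lipschitz, so by Fact C.1 the vector (3) is $(4/\tau+\zeta)$-Lipschitz in $y$. Hence $F$ is smooth with constant $2+B+5d/\tau\le P$, and $f$ is smooth with constant $P^{4L+1}\le M^{50L}$.

Finally, only the lock terms contribute to $\nabla F(z^*,0)$, so its norm is at most $4/P$. Strong convexity gives $\|Kx^*-(z^*,0)\|\le4/P$. This proves both $\|x^*\|\le1$ and the bound on $x_0^*$. ∎

**Proof of Lemma 3.3.** By (3), block $\ell$ of $\nabla F(y)$ equals
$$2s_\ell(u_\ell+c_\ell)+s_\ell p_\ell+r,\qquad\|r\|\le\zeta\sum_{j>\ell}s_j\le\zeta s_\ell.$$
Fact C.1 gives $\langle p_\ell,u_\ell\rangle\ge0$ and $\|p_\ell\|_1=1$, so $1/d\le\|p_\ell\|^2\le1$. The inner product of this block with $p_\ell$ is therefore at least $s_\ell(1/d-3\zeta)\ge s_\ell/(2d)$. Multiplying by $P^{2\ell}$ gives $\|\nabla f(x)\|\ge P^\ell/(2d)$.

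Block $0$ of $K\nabla G$ has norm at most $B+1$, and block $j\ge1$ has norm at most $2P^j$. Hence
$$\|g^{(\ell)}-\nabla f(x)\|\le6BP^{\ell-1}\le\alpha P^\ell/(2d).\qquad∎$$

### A.2 Proof of Theorem 3.4

**Step 1: The simulator can compute its answers.** By Fact C.1, a value inspection determines $\phi(u_\ell(y))$. Value queries are therefore answered exactly.

Now suppose a hint query at $y$ uses an inspection made at $y'$, with associated set $I$. Lemma 3.1 gives $\|u_\ell(y)-u_\ell(y')\|_\infty\le\tau$. Every $i\notin I$ then satisfies
$$|u_{\ell,i}(y)|<\|u_\ell(y)\|_\infty-\tau,$$
so these coordinates do not affect $p_\ell$. A full reply therefore determines $p_\ell$. So does a plain reply, for which $p_\ell$ is the indicated signed basis vector.

An open inspection also determines $Dc_\ell$ at the query. The loop reaches level $\ell$ only after open inspections at all higher levels. By (3), the replies thus determine the vectors in steps 2 and 3 of Algorithm 1.

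**Step 2: The answers are valid.** If the inspection used at level $\ell$ is closed, then $\|u_\ell(y)\|_\infty>2\tau$, and Lemma 3.3 applies.

At level $0$, the error is at most $B\sqrt d\,\tau/2\le\alpha M^{-7}$. If $\|g\|\ge2M^{-7}$, then $\|\nabla f(x)\|\ge M^{-7}$, so $g$ is valid. Otherwise $\|x-x^*\|\le\|\nabla f(x)\|\le3M^{-7}$.

Consider the environment that follows the simulator until it halts and returns exact gradients from then on. It is valid for every realization of $f$, so the algorithm succeeds against it with probability at least $2/3$. On that event, Lemma 3.2 gives
$$\|z-z^*\|\le\max\{3M^{-7},1/\kappa\}+4/P\le1/M.$$

**Step 3: Few coordinates are fresh.** Fix a lock $\ell$ and put $m=m_\ell$. Condition on the algorithm's randomness and on the coefficients of all other locks. By Step 1, the run depends on the remaining coefficients only through inspections of lock $\ell$.

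Number these inspections $t=1,2,\dots$, and set $J_t=\emptyset$ for plain ones. Put $e_t=|J_t|$ for hint inspections and $e_t=(|J_t|-1)_+$ for value inspections. The *type* of an inspection consists of its label together with either its plain reply or its set $J_t$. We claim that, for every fixed sequence of $T$ types,
$$\Pr(\text{the run begins with these types})\le M^{-3\sum_te_t}.\tag{4}$$

To prove this, consider a scripted run. It copies plain replies and the sets $J_t$ from the fixed sequence, and it discloses the true coefficients for the coordinates in $O_t\cup J_t$. It aborts if a label disagrees, if $J_t$ meets $O_t$, or if a reply is malformed. Whenever the true run begins with the given types, the two runs agree through inspection $T$.

The scripted run learns about the coefficients only by reading them. Unread coefficients therefore remain independent and uniform.

Consider a full inspection $t$ and a coordinate $i\in J_t$. No coefficient of $c_{\ell,i}$ whose cube contains $w_t$ has been read. Such a reading would have occurred within distance two of $w_t$, putting $i$ in $O_t$. Condition on the past and on the coefficients now disclosed for $O_t$. By Lemma 3.1, the variables $u_i$ for $i\in J_t$ are independent, with densities at most $M$. Thus, for every fixed $\beta$,
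$$\Pr\big(\big||u_i|-\beta\big|\le3\tau\big)\le12\tau M\le M^{-6}.$$

If $e_t>0$, agreement with the true run forces one of the following events.

- If $|J_t|\ge2$, all $|u_i|$ with $i\in J_t$ lie within $3\tau$ of the first. This has conditional probability at most $M^{-6(|J_t|-1)}\le M^{-3e_t}$.
- If $J_t=\{i\}$, the inspection is a full hint inspection. So it is open, or $I$ contains an element of $O_t$. Either way, $|u_i|$ lies within $3\tau$ of $\beta=\max_{j\in O_t}|u_j|$, with $\beta=0$ when $O_t$ is empty. This has conditional probability at most $M^{-6}$.

Each event is determined by the coefficients read through inspection $t$. Multiplying the conditional bounds proves (4).

Since $M\ge m$, the sum of $M^{-e_t}$ over all types of one inspection is at most
$$2m+(1+1/m)^m+\big[1+m\big((1+1/m)^m-1\big)\big]\le9m.$$
The three terms count plain, full hint and value inspections. Let $S_T=\sum_{t\le T}e_t$. Then (4) gives
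$$\mathbb E\big[M^{2S_T};\ \text{at least $T$ inspections occur}\big]\le(9m)^T.$$

If $S_T>T\log(18m)/\log M$, then also $S_T\ge1$, and so $M^{2S_T}\ge M(18m)^T$. By Markov's inequality, this has probability at most $2^{-T}/M$. Take a union bound over $T$ and over the locks. With probability at least $1-d/M\ge0.99$, every lock satisfies
$$\sum_t|J_t|\le V+T_\ell\,\frac{\log(18m_\ell)}{\log M},\tag{5}$$
where $T_\ell$ is its total number of inspections.

**Step 4: Counting inspections.** Let $Q_\ell$ be the number of hint inspections of level $\ell$. Then $Q_L\le H$ and $T_\ell\le V+Q_\ell$.

To each hint inspection of level $\ell-1$, made at $y$, associate the $\ell_\infty$ ball of radius $2M+1$ around $y_{<\ell}/s_\ell$. By step 1 of Algorithm 1, the centers are more than $\tau P/2=M^2/2$ apart. The balls are therefore disjoint. We claim that each ball $\mathcal B$ satisfies
$$\sum_{t:\,w_t\in\mathcal B}\Big(\frac1M+\frac{|J_t|}{m_\ell}\Big)\ge1,\tag{6}$$
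where $t$ ranges over inspections of lock $\ell$.

This is immediate if $\mathcal B$ contains at least $M$ inspections, so suppose it contains fewer. The simulator reached level $\ell-1$ by using an open inspection within distance one of the center. That inspection disclosed every coordinate.

Fix a coordinate $i$. Whenever $i$ is disclosed, it is either fresh or was disclosed earlier within distance two. Follow these earlier inspections backward from the open one. The first $M$ members of this chain would all lie in $\mathcal B$, so the chain has fewer than $M$ members. It ends inside $\mathcal B$, at an inspection where $i$ is fresh. This holds for all $m_\ell$ coordinates, proving (6).

Condition (1) ensures $m_\ell\le\Gamma_\ell\le M/2$. Summing (6) over the balls and using (5) gives
$$Q_{\ell-1}\le\frac{T_\ell}M+\frac V{m_\ell}+\frac{T_\ell}{2\Gamma_\ell}\le\frac{2V}{m_\ell}+\frac{Q_\ell}{\Gamma_\ell}.$$
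By induction, $Q_0\le q_0$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.2 and Corollary 4.3

**Step 1: The function behind the locks.** Put $n=\lfloor d/3\rfloor$, and take $R,\varepsilon,A,b$ as in Lemma 4.1. Define
$$B=8R^2/\varepsilon,\qquad z^\circ=A^{-1}b/(2R),\qquad h(z)=B\sqrt{2+z^\top Az-\langle b,z\rangle/R}.$$
Then $\|z^\circ\|\le1/2$, and
$$h(z)=B\sqrt{\sigma+(z-z^\circ)^\top A(z-z^\circ)}$$
for some $\sigma\in[1,2]$. Since $0\preceq A\preceq I$, the function $h$ is convex, $B$-Lipschitz and $B$-smooth. A value of $h$ costs one measurement of $A$, and a gradient costs $n$.

Because $z^\circ$ minimizes $h$, we have $\|z^*\|\le\|z^\circ\|\le1/2$. The equation $\nabla h(z^*)=-2z^*$ then gives $\|A(z^*-z^\circ)\|\le\sqrt3/B$, so $\|z^*-z^\circ\|\le2R/B$. Consequently, if $M\ge B$ and $\|z-z^*\|\le1/M$, then $2Rz$ is within $\varepsilon$ of $A^{-1}b$.

**Step 2: The locks.** Take $L=k+1$ and
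$$m_0=n,\qquad m_2=\dots=m_{k+1}=\lfloor d/(3k)\rfloor.$$
Give the remaining coordinates to block $1$, so that $m_1\ge n$.

Since $B=O(d^{10})$, a sufficiently large absolute power $M$ of $2d/\alpha$ satisfies (1) and $M\ge(18d)^{12}$. The hypothesis on $\kappa$ gives $\kappa\ge M^{50L}$ for large $C$. Moreover $\Gamma_\ell\ge6m_\ell$, and hence $\Gamma_\ell\ge\max\{6,d/k\}$ for $\ell\ge2$. The recursion in Theorem 3.4 yields
$$q_1\le3V+(k/d)^kH,\qquad nq_0\le2V+q_1/6\le3V+(k/d)^kH.$$

**Step 3: Combining.** Run the simulator, aborting if it requests more than $q_0$ gradients of $h$. It uses at most $4V+(k/d)^kH$ measurements. It finds $A^{-1}b$ to within $\varepsilon$ with probability at least $2/3-0.01>1/2$. By Lemma 4.1,
$$4V+(k/d)^kH\ge n^2/8\ge d^2/128,$$
which proves the theorem.

For the corollary, take $k=\lfloor\log\kappa/(3C\log d)\rfloor$. Then $1\le k\le\sqrt d\le d/3$, and $(2d/\alpha)^{Ck}\le d^{3Ck}\le\kappa$. Finally, $(d/k)^k\ge d^{k/2}\ge\kappa^{1/(12C)}$. ∎

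### B.2 Proof of Lemma 4.1

The set $\Delta_n$ has dimension $D=n(n+1)/2-1$. Suppose $N<n^2/8$. Since $n\ge7$, this gives $2(N+n)<D$.

Draw $A$ uniformly from $\Delta_n$. The matrices with $A\succeq I/R$ form a homothetic copy of $\Delta_n$, of probability $(1-n/R)^D\ge0.99$.

Run the procedure independently on two independent uniform unit vectors $b_1,b_2$. Call the outputs $x_1,x_2$, and measure $Ax_1$ and $Ax_2$. Let $\mathcal E$ be the event that
$$\|x_i\|\le2R\quad\text{and}\quad\|Ax_i-b_i\|\le\varepsilon\qquad(i=1,2).$$
Then $\Pr(\mathcal E)\ge0.99/4>1/5$.

Condition on $b_1,b_2$, the internal randomness and all measurements. These determine whether $\mathcal E$ holds. Applying Fubini's theorem to one measurement at a time shows that $A$ is conditionally uniform on an affine section $\Delta'$ of $\Delta_n$. Almost surely, this section has dimension at least one.

Put $\delta=\varepsilon/(2R)$ and fix $A_0\in\Delta'$. With conditional probability at least $\delta$, the matrix $A$ lies outside $\delta A_0+(1-\delta)\Delta'$. In that case, extend the ray from $A_0$ through $A$ to its last point $A_1$ in $\Delta'$. The matrix $A_1$ is singular, and $A=tA_0+(1-t)A_1$ with $t<\delta$. Testing on a null vector of $A_1$ gives $\lambda_{\min}(A)\le\delta$. Therefore
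$$\Pr(\mathcal E,\ \lambda_{\min}(A)\le\delta)\ge\delta/5.$$

On this event, a unit eigenvector $v$ for $\lambda_{\min}(A)$ satisfies
$$|\langle v,b_i\rangle|\le2R\delta+\varepsilon=2\varepsilon\qquad(i=1,2).$$
The vector $v$ is independent of $b_1,b_2$, so by Fact C.2 this has probability at most $4n\varepsilon^2$. Hence $\varepsilon\ge1/(40nR)=1/(4000n^4)$, a contradiction. ∎

### B.3 Proof of Theorem 4.4

**Lower bound.** Take $m_0=0$, $L=d$, $m_1=\dots=m_d=1$, $B=1$ and $M=\kappa^{1/(50d)}$. Condition (1) holds for large $C$. Append to the algorithm one hint query at its output $\bar x$.

If the algorithm succeeds, then $\|\nabla f(\bar x)\|\le1<P/(2d)$. By Lemma 3.3, the last query cannot stop at a closed inspection. So it reaches level $0$, unless the simulator has already halted there. Thus level $0$ is inspected with probability at least $2/3$. Theorem 3.4 forces $q_0\ge1$, that is,
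$$H+1\ge\Big(\frac{\log M}{2\log18}\Big)^d\ge\Big(\frac{\log\kappa}{300d}\Big)^d.$$
This is at least $2^d$ when $C\ge1000$.

**Upper bound.** By induction on $j$, we construct constants $\gamma_j,\alpha_j\in(0,1]$ and a routine $\mathsf{Search}_j(a,r,\epsilon)$ on $\mathbb R^j$. Whatever the answers, it makes $O_j(\log^j(2+\kappa r/\epsilon))$ hint queries, all within distance $r$ of $a$.

Its guarantee is as follows. If $f$ is $1$-strongly convex and $\kappa$-smooth, and all answers have relative error at most $\alpha_j$, then some query $y$ satisfies
$$\|\nabla f(y)\|\le\epsilon\qquad\text{or}\qquad\langle\nabla f(y),a-y\rangle\ge\gamma_jr\|\nabla f(y)\|.\tag{7}$$
If also $\|a-x^*\|\le r/4$, some query satisfies the first alternative.

For $j=0$, query $a$ and take $\gamma_0=\alpha_0=1$. For $j\ge1$, write $\gamma=\gamma_{j-1}$ and set
$$\eta=\gamma/12,\qquad\gamma_j=\gamma^2/384,\qquad\alpha_j=\min\{\alpha_{j-1}/2,\ \gamma_j/4\}.$$
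In proving the guarantee, we may assume that no query has gradient norm at most $\epsilon$. Write $\nu(y)=\nabla f(y)/\|\nabla f(y)\|$.

*Step 1: A probe.* Given a center $a$ and a radius $R$, put $\rho=\eta R/2$. For every $v$ in a fixed $\eta$-net of the unit sphere, run $\mathsf{Search}_{j-1}(a+\rho v,\rho,\epsilon/2)$ on the hyperplane $a+\rho v+v^\perp$. Supply it with hints projected onto $v^\perp$. All queries lie within $\eta R$ of $a$. We claim that
$$\|a-x^*\|\ge R/2\quad\Longrightarrow\quad\langle\nu(y),a-y\rangle\ge\gamma\rho/4=4\gamma_jR\ \text{ for some query }y.\tag{8}$$

Choose $v$ within $\eta$ of the direction of $x^*-a$, and let $\Pi$ project onto $v^\perp$. Convexity gives $\langle\nu(y),x^*-y\rangle\le0$. Hence $\langle\nu(y),v\rangle\le3\eta=\gamma/4$ at every query. For queries on this hyperplane,
$$\langle\nu(y),a-y\rangle=\langle\Pi\nu(y),a+\rho v-y\rangle-\rho\langle\nu(y),v\rangle.$$

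If one of them has $\|\Pi\nu(y)\|\le1/2$, then $\langle\nu(y),v\rangle\le-\sqrt3/2$. The right side is then at least $(\sqrt3-1)\rho/2\ge\gamma\rho/4$.

Otherwise, all projected hints have relative error at most $2\alpha_j\le\alpha_{j-1}$, and all projected gradients have norm above $\epsilon/2$. By induction, the first term on the right is at least $\gamma\rho/2$ for some query. The second is at least $-\gamma\rho/4$. This proves (8).

*Step 2: The routine.* Start with center $a'=a$ and radius $R=r/4$, and repeat the following. Probe at $(a',R)$. If some query $y$ has a normalized hint $\hat g=g/\|g\|$ with $\langle\hat g,a'-y\rangle\ge2\gamma_jR$, move $a'$ to $a'-\gamma_jR\hat g$. Otherwise halve $R$.

After a round that ends with $R\le\epsilon/\kappa$, query $a'$ and stop. Also stop after more than $\gamma_j^{-2}$ consecutive moves, or before any query farther than $r$ from $a$. There are $O_j(\log(2+\kappa r/\epsilon))$ probes, which gives the query bound.

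*Step 3: Correctness.* If $\|a-x^*\|>r/4$, the first probe gives (7) by (8). Otherwise we show that $\|a'-x^*\|\le R$ throughout. We use $\|\hat g-\nu(y)\|\le2\alpha_j$.

At a move, $\|y-x^*\|\le2R$, so
$$\langle\hat g,a'-x^*\rangle\ge2\gamma_jR-4\alpha_jR\ge\gamma_jR.$$
The move therefore decreases $\|a'-x^*\|^2$ by at least $\gamma_j^2R^2$. If no move is available, every query has $\langle\nu(y),a'-y\rangle<4\gamma_jR$. Then (8) gives $\|a'-x^*\|<R/2$, so halving preserves the invariant.

It follows that neither extra stopping rule applies. The final query has gradient norm at most $\kappa R\le\epsilon$, which completes the induction.

Finally, run $\mathsf{Search}_d(0,4,1/(3\kappa))$ and output the query with the shortest hint. Since $\alpha_d\le1/2$, its gradient has norm at most $1/\kappa$. By strong convexity, it lies within $1/\kappa$ of $x^*$. ∎

### B.4 Proof of Theorem 4.5

**Upper bound.** Squaring the hint condition gives
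$$\|g\|^2+\chi\|\nabla f(x)\|^2\le2\langle g,\nabla f(x)\rangle,\qquad\text{and hence}\qquad\chi\|\nabla f(x)\|\le2\|g\|.\tag{9}$$
At termination, therefore,
$$\|x-x^*\|\le\|\nabla f(x)\|\le\frac{2+\|x-x^*\|}{4\kappa},$$
which implies $\|x-x^*\|\le1/\kappa$.

To count updates, use the potential
$$\Phi=\operatorname{tr}\big((W-\widehat W)\Sigma(W-\widehat W)^\top\big)\ge0.$$
Initially $\Phi=\|W\|_F^2/\kappa^2\le2d$. In one update, put $u=Wv$ and $e=\widehat Wv$, using the old $\widehat W$, and let $\Sigma'$ be the new matrix $\Sigma$. Expanding the square shows that $\Phi$ changes by
$$\chi\|u-e\|^2-2\langle\hat g,u-e\rangle+v^\top\Sigma'^{-1}v.$$

We have $\|v\|\le1/\epsilon$ and $\|e\|\le1/14$. By (9), $\chi\|u\|^2-2\langle\hat g,u\rangle\le-1$ and $\chi\|u\|\le2$. The first two terms thus sum to at most $-1+7\|e\|\le-1/2$. For the last term,
$$\chi\,v^\top\Sigma'^{-1}v=1-\frac{\det\Sigma}{\det\Sigma'}\le\log\frac{\det\Sigma'}{\det\Sigma}.$$

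Sum over $T$ updates and bound the determinant by the arithmetic-geometric mean inequality:
$$\frac T2\le2d+\frac{d+1}\chi\log\Big(1+\frac{T\chi\kappa^2}{(d+1)\epsilon^2}\Big).$$
For $t=T\chi/(d+1)$, this gives $t\le4+2\log(1+64t\kappa^4/\chi^2)$. Hence $t=O(\log(\kappa/\chi))$.

**Lower bound.** We may assume $H\le d^2$. Apply Lemma 4.1 with $n=d$ to
$$f(x)=\tfrac R2x^\top Ax-\langle b,x\rangle.$$
This function belongs to $\mathcal F(d,\kappa)$ and has $Rx^*=A^{-1}b$. Since $\kappa\ge R/\varepsilon$, a successful output determines $A^{-1}b$ to within $\varepsilon$. A value costs one measurement.

Answer each hint query by projecting the gradient onto a fresh uniformly random subspace of dimension
$$j=\min\{d,\lceil2d\chi+55\log d\rceil\}.$$
This costs $j$ measurements. The hint is valid whenever the projection keeps a fraction $\chi$ of the squared norm. By Fact C.2, all hints are valid with probability at least $1-d^{-3}$.

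On that event, the run agrees with a run against the valid environment that replaces any invalid hint by the exact gradient. The procedure therefore succeeds with probability at least $2/3-d^{-3}>1/2$. Lemma 4.1 gives $V+jH\ge d^2/8$. ∎

## C Technical preliminaries

**Fact C.1.** *The function $\phi$ is convex and $(1/\tau)$-smooth. Its gradient $p=\nabla\phi(u)$ satisfies $\|p\|_1\le1$ and $\langle p,u\rangle\ge0$, with $\|p\|_1=1$ whenever $\|u\|_\infty\ge\tau$. If $|u_i|\le\|u\|_\infty-\tau$, then $p_i=0$. Deleting such coordinates changes neither $\phi(u)$ nor the remaining entries of $p$.*

**Proof.** The gradient is the unique maximizer in the definition of $\phi$, which is the projection of $u/\tau$ onto the unit $\ell_1$ ball. It is therefore $(1/\tau)$-Lipschitz. Explicitly,
$$p_i=\operatorname{sign}(u_i)\,(|u_i|-t)_+/\tau,$$
where $t\ge0$ is the least number for which $\|p\|_1\le1$. Since $|p_i|\le1$ for all $i$, we have $t\ge\|u\|_\infty-\tau$. All the claims follow. ∎

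**Fact C.2.** *Let $v\in\mathbb R^n$ be a unit vector, with $n\ge3$.*

1. *If $b$ is a uniform unit vector, then $\Pr(|\langle v,b\rangle|\le s)\le s\sqrt n$.*
2. *If $\Pi$ projects onto a uniformly random $j$-dimensional subspace, then $\Pr(\|\Pi v\|^2\le j/(2n))\le e^{-j/11}$.*

The first bound holds because a coordinate of $b$ has density at most $\sqrt{n/(2\pi)}$. The second is Lemma 2.2(a) of Dasgupta and Gupta (2003) with $\beta=1/2$.
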